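\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\bp}{\mathbf p}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Multifractional Processes with a Hidden It\^o Factor:\\
Minimax Estimation of the Pointwise H\"older Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the pointwise H\"older exponent $H(t_0)$ of a multifractional
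Brownian motion $X$ from the values of $Z(t)=\Phi(t,\sigma(t),X(t))$ on a grid
of mesh $1/n$. The $C^2$ function $\Phi$ is unknown and need not be monotone, and
$\sigma$ is an unobserved It\^o process independent of $X$. Peng and Zhao treated
$\Phi(t,X(t))$ and left open the case of an additional Brownian factor. When $H$
has smoothness $\beta>1$ and $H(t_0)<3/4$, we construct a strongly consistent
estimator whose error is of order
$n^{-\frac{\beta}{2\beta+1}\min\{1,\,3-4H(t_0)\}}$. We prove that this rate is
minimax, with no logarithmic loss, away from $H(t_0)=1/2$, and that it cannot
hold uniformly near that value. In the model without a factor, a variant of the
estimator has rate $n^{-2/5}$ for every $H\in C^2$ with values in $(0,1)$.
\end{abstract}

\section{Introduction}

Multifractional Brownian motion (mBm) is obtained from fractional Brownian motion
(fBm) by letting the Hurst parameter depend on time. It is a standard model for
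signals whose roughness changes, asset prices among them. We work with the
harmonizable version \cite{BJR},
\begin{equation}\label{mBm}
X(t)=B(t,H(t)),\qquad
B(t,h)=\int_{\R}\frac{e^{\ii t\xi}-1}{|\xi|^{h+1/2}}\ud\widetilde W(\xi),
\end{equation}
where:
\begin{description}
\item[$-$] $\mathrm d\widetilde W$ is the Fourier transform of a real white noise,
so that $B(\cdot,h)$ is an fBm with Hurst parameter $h$;
\item[$-$] $H:[0,1]\to(0,1)$ is deterministic. For the smooth functions considered
here, $H(t_0)$ is almost surely the pointwise H\"older exponent (PHE) of $X$ at
$t_0$, that is, the supremum of the $a$ for which
$|X(t_0+\varepsilon)-X(t_0)|=o(|\varepsilon|^a)$.
\end{description}

Often $X$ is seen only through an unknown transformation. Peng and Zhao
\cite[Theorem 4.2]{PZ} estimate $H(t_0)$ from a discrete path of $\Phi(t,X(t))$ by
localized generalized quadratic variations (LGQV). They also simulate processes
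such as $W(t)X(t)$ and $W(t)^2+X(t)^2$, with $W$ an independent Brownian motion.
They point out that their method does not apply to these, and leave the problem
for future research \cite[Section 5.2]{PZ}. The difficulty is that the increments
now mix a Brownian and a fractional part, with unknown rough random coefficients,
and the Brownian part dominates when $H(t_0)>1/2$.

We solve this problem and determine the optimal rate. Our contributions are as
follows.
\begin{enumerate}
\item We allow the observed process to depend on a hidden multidimensional It\^o
process. We also replace the two-sided bound on $|\partial_y\Phi|$ in \cite{PZ} by
almost sure non-vanishing at time $t_0$ (Section \ref{sec:model}).
\item We give an explicit estimator, prove that it is strongly consistent whenever
$H(t_0)<3/4$, and bound its error (Theorem \ref{th:upper}). The rate changes form
at $H(t_0)=1/2$.
\item We prove a matching minimax lower bound, and show that the value $1/2$ must
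be excluded from any uniform statement at this rate (Theorem \ref{th:lower}).
\item Under the assumptions of \cite{PZ}, we obtain the rate $n^{-2/5}$ for all
values of $H(t_0)$ (Corollary \ref{cor}).
\end{enumerate}
The estimator is defined in Section \ref{sec:est}, and the results are stated in
Section \ref{sec:main}. Section \ref{sec:comp} compares them with earlier ones,
and Section \ref{sec:con} concludes. The theorems are proved in Sections
\ref{sec:pfupper} and \ref{sec:pflower}. The estimates behind the upper bound are
proved in the Appendix (Section \ref{sec:app}).

\section{A general class of multifractional processes with a hidden factor}
\label{sec:model}

We first recall what is known in related models.

For a directly observed mBm, local quadratic variations were studied by
Coeurjolly \cite{Coe}, and increment ratios by Bertrand, Fhima and Guillin
\cite{BFG}. Bardet and Surgailis \cite{BS} proved limit theorems for both. Shen
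and Hsing \cite{SH} obtained the minimax rate $(n\log^2n)^{-\beta/(2\beta+1)}$ when
$H$ has smoothness $\beta$ and the scale is constant. Mies and Wilkens \cite{MW}
reached $n^{-\beta/(2\beta+1)}$ for the It\^o version of mBm, with a scale function
as smooth as $H$. Unknown nonlinear transformations appear in Jin, Peng and
Schellhorn \cite{JPS}, who observe $\Phi(\theta(t)X(t))$ with $\theta\in C^2$, and
in \cite{PZ}. None of these models has a second source of randomness.

A separate literature treats the sum of a Brownian and a fractional component with
\emph{constant} $H$. Cheridito \cite{Che} proved that, for independent components
and $H>3/4$, the law of the sum on $[0,1]$ is equivalent to that of the Brownian
part. Hence $H$ cannot be estimated consistently in that range. Dozzi, Mishura and
Shevchenko \cite{DMS} gave estimators for $H<3/4$. Chong, Delerue and Li
\cite{CDL} and Chong, Delerue and Mies \cite{CDM} allow stochastic volatility in
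both components, and \cite{CDM} obtains optimal rates, also under correlation. We
know of no earlier result on estimating a time-varying $H$ in the presence of a
Brownian component, even for the sum $W+X$.

Fix $t_0\in(0,1)$, $\beta>1$ and an integer $d\ge0$. Our model is
\begin{equation}\label{model}
Z(t)=\Phi(t,\sigma(t),X(t)),\qquad t\in[0,1],
\end{equation}
where:
\begin{description}
\item[$-$] $X$ is given by (\ref{mBm}), and $\|H\|_\beta<\infty$. With
$\ell=\lceil\beta\rceil-1$, the norm $\|H\|_\beta$ is the largest of the sup norms
of $H,\dots,H^{(\ell)}$ and the $(\beta-\ell)$-H\"older constant of $H^{(\ell)}$.
\item[$-$] $\sigma$ is an $\R^d$-valued It\^o process,
$$
\sigma(t)=\sigma(0)+\int_0^t\mu(s)\ud s+M(t),\qquad
M(t)=\int_0^t\Theta(s)\ud W(s).
$$
Here $W$ is a multidimensional Brownian motion for a filtration $(\mathcal F_t)$
independent of $\widetilde W$. The coefficients $\mu$ and $\Theta$ are
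progressively measurable, with almost surely bounded paths.
\item[$-$] $\Phi=\Phi(t,s,y)$ belongs to $C^2([0,1]\times\R^d\times\R)$, and the
process $b(t)=\partial_y\Phi(t,\sigma(t),X(t))$ satisfies $b(t_0)\neq0$ almost
surely.
\item[$-$] We observe $Z(i/n)$ for $i=0,\dots,n$. Of the objects above, only
$\beta$ and $t_0$ are known.
\end{description}
The model of \cite{PZ} is contained in the case $d=0$, $\beta=2$. The processes
$X^2$, $e^X$, $WX$ and $W^2+X^2$ all satisfy the assumptions.

\section{Local polynomial estimation of the PHE}\label{sec:est}

We use the following notation.
\begin{itemize}
\item We put $h_0=H(t_0)$. For a function or process $V$ we write $V_i=V(i/n)$.
The rate of convergence will be
$$
r_n(h)=n^{-\kappa(h)\beta/(2\beta+1)},\qquad \kappa(h)=\min\{1,3-4h\}.
$$
\item By (\ref{mBm}), there is a smooth positive function $\omega$ on $(0,2)$ such
that
\begin{equation}\label{cov}
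\E B(t,h)B(s,h')=\tfrac12\omega(h+h')
\big(|t|^{h+h'}+|s|^{h+h'}-|t-s|^{h+h'}\big).
\end{equation}
\item For a radius $v>0$, let
$$
\nu_n(v)=\{i\in\{0,\dots,n-16\}:|i/n-t_0|\le v\},\qquad N=\#\nu_n(v).
$$
Let $\bp_i=(1,u_i,\dots,u_i^\ell)^\top$, where $u_i=(i/n-t_0)/v$. The largest
radius we use is $v_0=(\log n)^{-2}$.
\item Let $D_i^{(m)}=Z_{i+2m}-2Z_{i+m}+Z_i$ and
$P_i^{(m)}=D_i^{(m)}D_{i+2m}^{(m)}$. Our quadratic statistics are
$$
Q_i^{(m)}=2P_i^{(m)}-P_i^{(2m)},\qquad m=1,2.
$$
If $Z_i$ is replaced by $B(i,h)$, then (\ref{cov}) gives
$\E Q_i^{(m)}=m^{2h}G(h)$, where
$$
G(h)=\tfrac12\omega(2h)(4^h-2)\big(4^{2h}-4\cdot3^{2h}+6\cdot2^{2h}-4\big).
$$
The last factor is a fourth difference of $x^{2h}$. It equals
$$
2h(2h-1)(2h-2)(2h-3)\int_{[0,1]^4}(s_1+\dots+s_4)^{2h-4}\ud s,
$$
which has the sign of $2h-1$. Thus
\begin{equation}\label{G}
G(1/2)=0\quad\mbox{and}\quad G(h)>0\ \mbox{ for }h\ne1/2.
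\end{equation}
\item Our sign statistic is $S_i=\sgn(Z_{i+1}-Z_i)\sgn(Z_{i+2}-Z_{i+1})$. For an
fBm its mean is $\Lambda(h)=\frac2\pi\arcsin(2^{2h-1}-1)$, a smooth function with
$\Lambda'>0$ on $(0,1)$.
\end{itemize}

For a radius $v$, let $\widehat\theta$ and $\widehat\vartheta$ in $\R^{\ell+1}$
solve the linear systems
\begin{equation}\label{systems}
\sum_{i\in\nu_n(v)}\bp_i\big(Q_i^{(2)}-Q_i^{(1)}\bp_i^\top\widehat\theta\big)=0,
\qquad
\sum_{i\in\nu_n(v)}\bp_i\big(S_i-\bp_i^\top\widehat\vartheta\big)=0.
\end{equation}
Their first coordinates give two estimators, $H^Q(v)=\log_4\widehat\theta_0$ and
$H^S(v)=\Lambda^{-1}(\widehat\vartheta_0)$. Each is set to $1/2$ when it is not
uniquely defined. We combine them in three steps.
\begin{enumerate}
\item \emph{Pilot.} Let $\overline Q^{(m)}$ be the average of $Q_i^{(m)}$ over
$\nu_n(v_0)$, and let $\tau_n=n^{-3/2}e^{\sqrt{\log n}}$. Put
$\widetilde H_n=\log_4(\overline Q^{(2)}/\overline Q^{(1)})$ if
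$\overline Q^{(1)}>\tau_n$ and $\overline Q^{(2)}>0$. Otherwise put
$\widetilde H_n=1/2$.
\item \emph{Radius.} Let $\widehat v$ be the largest integer power of $2$ not
exceeding $\min\{v_0,n^{-\kappa(\widetilde H_n)/(2\beta+1)}\}$.
\item \emph{Final estimate.} Using the first line that applies, put
\begin{equation}\label{choice}
H_n^\#=\begin{cases}
1/2&\mbox{if }|\widetilde H_n-1/2|\le1/\log n,\\
H^S(\widehat v)&\mbox{if }\widetilde H_n\le\frac14+\frac1{16\beta+8},\\
H^Q(\widehat v)&\mbox{otherwise.}
\end{cases}
\end{equation}
Let $\widehat H_n$ be the point of
$[\widetilde H_n-1/\log n,\widetilde H_n+1/\log n]$ nearest to $H_n^\#$.
\end{enumerate}

Several ingredients are borrowed. Ratios of quadratic variations at two scales go
back to \cite{IL,KW}. Lagged products and differences between scales are used to
remove a Brownian component in \cite{DMS,CDL,CDM}. The statistic $S_i$ underlies
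the zero-crossing estimator for fBm; see \cite{SK}. Local polynomials were applied
to Hurst functions in \cite{SH,MW}.

Two features are specific to the present model. First, the means of $Q_i^{(1)}$
and $Q_i^{(2)}$ share the rough random factor $b_i^2$, which cannot be fitted by a
polynomial. The first system in (\ref{systems}) fits only their ratio $4^{H_i}$.
Second, by (\ref{G}) the pilot averages $4^{H_i}$ with nonnegative weights, even
where $H$ crosses $1/2$.

\section{Estimation of the PHE: upper and lower bounds}\label{sec:main}

We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$. The notation $U_n=\OP(x_n)$
means that $\lim_{\eta\to\infty}\limsup_n\PP(|U_n|>\eta x_n)=0$. It holds
\emph{uniformly} over a class of models if a supremum over the class may be put in
front of the probability.

Call a model \emph{$L$-bounded} if
\begin{equation}\label{bounded}
1/L\le H\le1-1/L,\qquad\|H\|_\beta\le L,\qquad|\sigma(0)|,\ |\mu|,\ |\Theta|\le L,
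\end{equation}
and $|\nabla\Phi|,|\nabla^2\Phi|\le L$ everywhere. This definition does not require
$b(t_0)\ne0$. For $K\subset(0,1)$, let $\mathcal P(L,K)$ be the class of models
that satisfy (\ref{bounded}) and
$$
|\nabla\Phi(0)|\le L,\qquad|\nabla^2\Phi|\le L,\qquad
|b(t_0)|\ge1/L\ \mbox{ a.s.},\qquad H(t_0)\in K.
$$

The first result describes local averages of our two statistics. Put
$$
\alpha=\min\{h_0,1/2\},\qquad\delta=n^{-\alpha},\qquad
\lambda_i=b_i^2n^{-2H_i}G(H_i),
$$
and let $E_n$ be the event that $|b(t_0)|\ge1/L$ and that
$|b(t)-b(t_0)|\le1/(2L)$ whenever $|t-t_0|\le2v_0$.

\begin{proposition}\label{prop}
Consider an $L$-bounded model, a radius $v\in[1/n,v_0]$ and deterministic weights
$|w_i|\le1$. For $m=1,2$, let
$$
A_m=\frac1N\sum_{i\in\nu_n(v)}w_i\big(Q_i^{(m)}-m^{2H_i}\lambda_i\big).
$$
The following bounds hold for large $n$, uniformly in the model, the radius and
the weights.
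\begin{description}
\item[(1)] For every $p\ge2$,
$\|A_m\|_p\le Cp^C\delta^2(N^{-1/2}+n^{-\alpha}\log n)$.
\item[(2)] If $h_0\ge1/4+\varepsilon$ with $\varepsilon>0$, then
$\|A_m\|_2\le C_\varepsilon\delta^2N^{-1/2}$.
\item[(3)] If $h_0\le1/3$, then
$$
\mathbf 1_{E_n}\frac1N\sum_{i\in\nu_n(v)}w_i\big(S_i-\Lambda(H_i)\big)
=\OP\big(N^{-1/2}+n^{2h_0-1}\big).
$$
\end{description}
\end{proposition}

Parts (2) and (3) both rest on a cancellation. For $h_0<1/2$, the curvature of
$\Phi$ changes each $Q_i^{(m)}$ by a relative amount of order $n^{-h_0}$, and the
factor $\sigma$ changes each $S_i$ with probability of order $n^{h_0-1/2}$. After
averaging, only the squares of these quantities remain, and one of the two squares
is always at most $n^{-1/2}$. This is why (\ref{choice}) switches near $1/4$.

Our main result is the following.

\begin{theorem}\label{th:upper}
In the model (\ref{model}), suppose that $H(t_0)<3/4$.
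\begin{description}
\item[(1)] We have
$$
\widehat H_n-H(t_0)=
\begin{cases}
\OP\big(n^{-\beta/(2\beta+1)}\big)&\mbox{if }0<H(t_0)\le1/2,\\[2pt]
\OP\big(n^{-(3-4H(t_0))\beta/(2\beta+1)}\big)&\mbox{if }1/2<H(t_0)<3/4.
\end{cases}
$$
This bound is uniform over $\mathcal P(L,K)$, for every $L$ and every compact set
$K\subset(0,3/4)\setminus\{1/2\}$.
\item[(2)] $\widehat H_n\to H(t_0)$ almost surely.
\end{description}
\end{theorem}

By the theorem of Cheridito quoted above, no estimator is consistent at two
different constant values of $H$ above $3/4$, even when $Z=W+X$. The next theorem
shows that the rate is optimal and that $1/2$ must be excluded from $K$. The
infima are over all estimators $T_n$ based on $Z_0,\dots,Z_n$.

\begin{theorem}\label{th:lower}
Let $d\ge2$, let $K\subset(0,3/4)$ be a compact interval with nonempty interior,
and let $L$ be large enough. There is $c>0$ with the following properties.
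\begin{description}
\item[(1)] We have
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P(L,K)}
\PP\big(|T_n-H(t_0)|\ge c\,r_n(H(t_0))\big)\ge1/4.
$$
\item[(2)] If $1/2$ is an interior point of $K$, then
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P(L,[1/2,\,1/2+n^{-1/4}])}
\PP\big(|T_n-H(t_0)|\ge c\,n^{-1/4}\big)\ge1/4.
$$
In particular, no estimator attains the rate $r_n(H(t_0))$ uniformly over
$\mathcal P(L,K)$.
\end{description}
\end{theorem}

When it is known that there is no factor, the values $1/2$ and $3/4$ play no role.

\begin{corollary}\label{cor}
Let $d=0$ and $\beta\ge2$. In the definition of $\widehat H_n$, take
$Q_i^{(m)}=(D_i^{(m)})^2$, $\tau_n=0$ and $\kappa\equiv1$, and delete the first
line of (\ref{choice}). Then, whatever the value of $H(t_0)\in(0,1)$, we have
$\widehat H_n\to H(t_0)$ almost surely and
$\widehat H_n-H(t_0)=\OP(n^{-\beta/(2\beta+1)})$. This bound is uniform over
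$\mathcal P(L,(0,1))$.
\end{corollary}

\section{Selection of parameters and comparison with benchmark approaches}
\label{sec:comp}

\subsection{Parameter selection}
The proof of Theorem \ref{th:upper} bounds the error at radius $v$ by a bias
$v^\beta$ and a random term $n^{(2h_0-1)_+}(nv)^{-1/2}$. The two balance at
$v=n^{-\kappa(h_0)/(2\beta+1)}$. This radius depends on the unknown $h_0$, but a
pilot with error at most $1/\log n$ determines it up to a constant. The
logarithmic thresholds are chosen for the asymptotic theory. We have not tuned
them for finite samples, and the comparisons below are theoretical.

\subsection{Comparison with benchmark approaches}
\begin{description}
\item[(1)] \emph{LGQV.} The bound in \cite[Theorem 4.2]{PZ}, which concerns $d=0$
and $\beta=2$, contains the terms $v^{h_0}|\log v|^{1/2}$ and $(nv)^{-1}$. The
second should read $(nv)^{-1/2}$. Indeed, the proof of \cite[Lemma 8.6]{PZ} bounds
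the probability of a deviation $\eta$ by $C\eta^{-4}(nv)^{-2}$, which gives
deviations of order $(nv)^{-1/2}$. This is also the order in the central limit
theorem of \cite{BS}. With this correction, no choice of $v$ makes the bound
smaller than $n^{-h_0/(2h_0+1)}$. That exponent is below $1/3$ and tends to $0$
with $h_0$. Corollary \ref{cor} gives $2/5$ for all $h_0$.
\item[(2)] \emph{Direct observation.} For $h_0<1/2$, our rate equals that of
\cite{MW} and is within a logarithmic factor of that of \cite{SH}. In this range
the unknown function $\Phi$ and the hidden factor together cost no power of $n$.
\item[(3)] \emph{Additive mixed models.} For constant $H$ and independent
components, the parametric rate is $n^{-\kappa(H)/2}$; see \cite{DMS,CDM}. Our
exponent tends to $\kappa(H)/2$ as $\beta\to\infty$. The central limit theorems of
\cite{CDM} assume volatilities no rougher than a semimartingale. Here $\Theta$ is
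only bounded, and $b$ may be as rough as $X$.
\end{description}

\section{Conclusion}\label{sec:con}

The PHE of an mBm can be recovered from an unknown $C^2$ function of time, the mBm
and an independent It\^o process, provided that it is below $3/4$. Away from $1/2$,
the minimax rate is the usual nonparametric rate for a sample of size $n$ when
$H(t_0)<1/2$, and for a sample of size $n^{3-4H(t_0)}$ when $H(t_0)>1/2$.

Some questions remain open. We do not treat the boundary value $H(t_0)=3/4$,
adaptation to $\beta$, or dependence between $\sigma$ and $X$. At $H(t_0)=1/2$ our
pointwise rate comes from the first line of (\ref{choice}), and we do not know
whether the lower bound $n^{-1/4}$ near that value is attained.

\section{Proof of Theorem \ref{th:upper}}\label{sec:pfupper}

From now on $n$ is large. The letters $c$ and $C$ denote positive constants that
do not depend on $n$, nor on the model within the class considered. Since $H$ is
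Lipschitz and $v_0\log n\to0$,
\begin{equation}\label{freeze}
c\le x^{H_i-h_0}\le C\qquad\mbox{for }|i/n-t_0|\le2v_0\mbox{ and }1/n\le x\le n.
\end{equation}
We use this without further mention.

\medskip\noindent\textbf{Step 1: localization.}
Fix $\varepsilon>0$. Replace $\sigma(0)$, $\mu$ and $\Theta$ by zero where their
norms exceed a large constant. Multiply $\Phi-\Phi(0)$ by a smooth cutoff in
$(s,y)$ equal to $1$ on a large ball. For some $L$, this gives an $L$-bounded
model. Outside an event of probability $\varepsilon$, it has the same increments
of $Z$ as the original model and satisfies $|b(t_0)|\ge1/L$.

Under (\ref{bounded}) we have $\|X(t)-X(s)\|_2\le C|t-s|^{1/L}$ and
$\|\sigma(t)-\sigma(s)\|_4\le C|t-s|^{1/2}$. As $X$ is Gaussian, Kolmogorov's
criterion shows that the laws of $(\sigma,X)$ form a tight family on the space of
continuous paths. Hence one cutoff, and one enlarged value of $L$, serve for a
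whole class $\mathcal P(L,K)$.

It therefore suffices to prove the theorem for $L$-bounded models, on the event
$\Omega_L=\{|b(t_0)|\ge1/L\}$. By tightness, $\PP(\Omega_L\setminus E_n)\to0$
uniformly. By continuity of $b$, almost every point of $\Omega_L$ lies in $E_n$ for
all large $n$. If $h_0$ lies in a compact set $K\subset(0,3/4)\setminus\{1/2\}$,
then (\ref{G}) gives
\begin{equation}\label{lambda}
cn^{-2h_0}\le\lambda_i\le Cn^{-2h_0}\qquad\mbox{on }E_n,\mbox{ for }i\in\nu_n(v_0).
\end{equation}

\noindent\textbf{Step 2: the pilot.}
Apply Proposition \ref{prop}(1) with $v=v_0$, $w_i=1$ and $p=2\log n$. By Markov's
inequality, there is an event $E_n'$ of probability at least $1-2n^{-2}$ on which
$$
|A_1|+|A_2|\le\epsilon_n:=(\log n)^C\delta^2n^{-\alpha}=(\log n)^Cn^{-3\alpha}.
$$
Let $\overline\lambda$ be the average of the $\lambda_i$ over $\nu_n(v_0)$. Since
$\lambda_i\ge0$ and $|4^{H_i}-4^{h_0}|\le Cv_0$, on $E_n'$ we have
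$$
|\overline Q^{(1)}-\overline\lambda|\le\epsilon_n,\qquad
|\overline Q^{(2)}-4^{h_0}\overline Q^{(1)}|\le Cv_0\overline\lambda+4\epsilon_n.
$$
So $|\overline Q^{(2)}/\overline Q^{(1)}-4^{h_0}|\le Cv_0$ on $E_n'$, as soon as
$\overline Q^{(1)}\ge\epsilon_n/v_0$.

If $h_0\in K$, then $2h_0<3\alpha\le3/2$. By (\ref{lambda}), $\overline Q^{(1)}$
exceeds both $\epsilon_n/v_0$ and $\tau_n$ on $E_n\cap E_n'$. If $h_0=1/2$, then
$\tau_n\ge\epsilon_n/v_0$. In that case either $\overline Q^{(1)}\ge\epsilon_n/v_0$
or $\widetilde H_n=1/2=h_0$. In all cases,
\begin{equation}\label{pilot}
|\widetilde H_n-h_0|\le Cv_0\le1/\log n\qquad\mbox{on }E_n\cap E_n'.
\end{equation}
Since $|\widehat H_n-\widetilde H_n|\le1/\log n$, the Borel--Cantelli lemma proves
statement (2). If $h_0=1/2$, then $\widehat H_n=1/2$ on $E_n\cap E_n'$, which
proves statement (1) in this case.

\medskip\noindent\textbf{Step 3: reduction to a deterministic radius.}
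Let $h_0\in K$, and write $r_n=r_n(h_0)$ and $v_*=n^{-\kappa(h_0)/(2\beta+1)}$. On
$E_n\cap E_n'$, the bound (\ref{pilot}) has the following consequences.
\begin{itemize}
\item We have $|\widehat H_n-h_0|\le|H_n^\#-h_0|$, and the first line of
(\ref{choice}) is not used.
\item As $\kappa$ is $4$-Lipschitz, $\widehat v$ is one of the at most six powers
of $2$ in $[v_*/8,4v_*]$.
\item The estimator $H^Q$ is used only if $h_0\ge\frac14+\frac1{32\beta+16}$, and
$H^S$ only if $h_0\le\frac14+\frac1{8\beta+4}$.
\end{itemize}
It remains to bound $H^Q(v)-h_0$ and $H^S(v)-h_0$ on $E_n$, in these two ranges of
$h_0$, for a deterministic $v\in[v_*/8,4v_*]$. Since
$n^{2h_0}\delta^2=n^{(1-\kappa(h_0))/2}$ and $N\ge nv$, we have
\begin{equation}\label{balance}
v^\beta+n^{2h_0}\delta^2N^{-1/2}\le Cr_n.
\end{equation}
Also, $N^{-1}\sum\bp_i\bp_i^\top$ is a Riemann sum for a positive definite Gram
matrix, so its eigenvalues are at least $c$.

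\medskip\noindent\textbf{Step 4: the two estimators.}
Taylor's formula for $4^H$ gives a bounded deterministic vector $\theta$ with
$\theta_0=4^{h_0}$ and $|4^{H_i}-\bp_i^\top\theta|\le Cv^\beta$. Let
$\mathbf M=n^{2h_0}N^{-1}\sum Q_i^{(1)}\bp_i\bp_i^\top$. Apply Proposition
\ref{prop}(2) with powers of $u_i$ as weights. By (\ref{balance}),
\begin{align*}
\mathbf M&=\frac{n^{2h_0}}N\sum\lambda_i\bp_i\bp_i^\top+\OP(r_n),\\
\frac{n^{2h_0}}N\sum\bp_i\big(Q_i^{(2)}-Q_i^{(1)}\bp_i^\top\theta\big)
&=\frac{n^{2h_0}}N\sum\lambda_i\bp_i\big(4^{H_i}-\bp_i^\top\theta\big)+\OP(r_n).
\end{align*}
By (\ref{lambda}) and the first line, $\|\mathbf M^{-1}\|\le C$ on $E_n$, outside
an event whose probability tends to $0$. The left side of the second line is then
$\mathbf M(\widehat\theta-\theta)$, and its right side is $\OP(r_n)$. Hence
$H^Q(v)-h_0=\OP(r_n)$ on $E_n$.

In the range where $H^S$ is used, $h_0\le1/3$ and
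$n^{2h_0-1}\le n^{-\beta/(2\beta+1)}=r_n$. Taylor's formula for $\Lambda\circ H$
gives $\vartheta$ with $\vartheta_0=\Lambda(h_0)$ and
$|\Lambda(H_i)-\bp_i^\top\vartheta|\le Cv^\beta$. By Proposition \ref{prop}(3), on
$E_n$,
$$
\Big(\frac1N\sum\bp_i\bp_i^\top\Big)(\widehat\vartheta-\vartheta)
=\frac1N\sum\bp_i\big(S_i-\bp_i^\top\vartheta\big)=\OP(r_n).
$$
Since $\Lambda'>0$, we get $H^S(v)-h_0=\OP(r_n)$ on $E_n$. All these bounds are
uniform over $L$-bounded models with $h_0\in K$. This proves statement (1).
\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
We show in Section \ref{sec:nofactor} that Proposition \ref{prop} holds for the
modified statistics, with $\delta=n^{-h_0}$ and $G(h)=\omega(2h)(4-4^h)$. This
function $G$ is positive on $(0,1)$, so (\ref{lambda}) holds for every $h_0$. In
Step 2 we now have $\epsilon_n=(\log n)^Cn^{-2h_0-\alpha}=o(v_0n^{-2h_0})$, which
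gives (\ref{pilot}). Steps 3 and 4 apply with $\kappa\equiv1$. \hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{sec:pflower}

We use Le Cam's two-point method \cite[Chapter 2]{Tsy}. Suppose that two models
have values of $H(t_0)$ at distance $\eta$, and that the laws of their observations
are at total variation distance at most $1/2$. Then every estimator has error at
least $\eta/2$ with probability at least $1/4$ under one of them.

For centered Gaussian laws with covariance matrices $\Sigma$ and $\Sigma'$, put
$$
\mathcal D=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{HS},
$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. If $\mathcal D\le1/2$, the
Kullback--Leibler divergence is at most $\mathcal D^2/2$, because
$x-\log(1+x)\le x^2$ for $|x|\le1/2$. By Pinsker's inequality, it therefore
suffices to show that $\mathcal D\le1/2$.

All our models have $\Phi(t,s,y)=s_1+s_2y$. Below, $W$ is a real Brownian motion,
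and coordinates of $\sigma$ after the second are zero.

\subsection{Proof of statement (1)}
Fix an interior point $h\ne1/2$ of $K$. Let $\psi$ be smooth and supported in
$[-1,1]$, with $0\le\psi\le\psi(0)=1$. For a small constant $c_0$, put
$$
v=n^{-\kappa(h)/(2\beta+1)},\qquad\eta=c_0v^\beta=c_0r_n(h),\qquad
u(t)=\eta\,\psi\Big(\frac{t-t_0}v\Big).
$$
Then
\begin{equation}\label{small}
\eta^2vn^{\kappa(h)}=c_0^2,\qquad\eta v^{-1}\log n\to0.
\end{equation}
The first model has $H\equiv h$ and $\sigma=(W,1)$. The second has $H=h+u$ and
$\sigma=(W,n^u)$. The factor $n^u$ offsets the change in the size of the
increments, as in the parametric theory of \cite{BF}. By (\ref{small}), we have
$1\le n^u\le2$, and the derivative of $n^u$ tends to $0$ uniformly. So both models
lie in $\mathcal P(L,K)$. Moreover $r_n(h+\eta)\le2r_n(h)$.

\medskip\noindent\textbf{Case (i): $h>1/2$.}
Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the increments
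$Z_j-Z_{j-1}$ in the two models. The Brownian part gives $\Sigma\succeq n^{-1}I$,
so $\mathcal D\le n\|\Sigma'-\Sigma\|_{HS}$. For $0\le x\le2\eta$, let
$$
F(x,t,s)=\tfrac12\omega(2h+x)n^x\big(t^{2h+x}+s^{2h+x}-|t-s|^{2h+x}\big).
$$
By (\ref{cov}), the covariance functions of the two processes differ by
$F(u(t)+u(s),t,s)-F(0,t,s)$. As $2h>1$, the $(i,j)$ entry of $\Sigma'-\Sigma$ is
the integral of the mixed derivative of this difference over the corresponding
square of side $1/n$. With $x=u(t)+u(s)$, that derivative is
$$
\big[F_{ts}(x,t,s)-F_{ts}(0,t,s)\big]+u'(t)F_{xs}+u'(s)F_{xt}+u'(t)u'(s)F_{xx}.
$$
It vanishes unless $t$ or $s$ is in the support of $u$.

We have $|F_{xs}|+|F_{xt}|\le C\log n$ and $|F_{xx}|\le C\log^2n$. By
(\ref{small}), the last three terms are therefore bounded by $C\eta v^{-1}\log n$.
Next, put $y=n|t-s|$. Then $F_{ts}$ equals $n^{2-2h}y^{2h-2+x}$ times a smooth
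function of $x$. Choose $\varepsilon>0$ with $2h-2-\varepsilon>-1$ and
$2h-2+\varepsilon<-1/2$. The bracket is bounded by
$C\eta n^{2-2h}(y^{2h-2-\varepsilon}+y^{2h-2+\varepsilon})$. Integrating, we find
$$
|(\Sigma'-\Sigma)_{ij}|\le C\eta n^{-2h}(1+|i-j|)^{2h-2+\varepsilon}
+Cn^{-2}\eta v^{-1}\log n.
$$
The entry is zero unless $i$ or $j$ lies in a fixed set of at most $Cnv$ indices.
Hence
$$
\mathcal D^2\le C\eta^2vn^{3-4h}+C\eta^2v^{-1}\log^2n=Cc_0^2+o(1),
$$
which is less than $1/4$ when $c_0$ is small.

\medskip\noindent\textbf{Case (ii): $h<1/2$.}
Adding the independent process $W$ cannot increase the total variation distance,
so we drop it. Let $\mathcal B(t,x)=n^xB(t,h+x)$ and
$$
e_j=\mathcal B(j/n,u(j/n))-\mathcal B(j/n,0)\quad(1\le j\le n),
$$
with $e_j=0$ for all other $j\in\mathbb Z$. Let $\Sigma$ and $\Sigma'$ be the
covariance matrices of $(B(j/n,h))_{j=1}^n$ and $(B(j/n,h)+e_j)_{j=1}^n$.

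Define linear maps $V,T:\R^n\to L^2(\PP)$ by
$V\Sigma^{1/2}x=\sum x_jB(j/n,h)$ and $T\Sigma^{1/2}x=\sum x_je_j$. Then $V$ is an
isometry, and $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=(V+T)^*(V+T)$. Therefore
\begin{equation}\label{DT}
\mathcal D\le2\|T\|_{HS}+\|T\|_{HS}^2,\qquad
\|T\|_{HS}^2=\E[e^\top\Sigma^{-1}e].
\end{equation}
For $x\in\R^n$ let $f(\xi)=\sum x_j(e^{\ii j\xi}-1)$, and let
$\widehat e(\xi)=\sum e_j\exp(-\ii j\xi)$. Then
$$
x^\top\Sigma x\ge cn^{-2h}\int_{-\pi}^\pi|f(\xi)|^2|\xi|^{-2h-1}\ud\xi,\qquad
x^\top e=\frac1{2\pi}\int_{-\pi}^\pi f(\xi)\widehat e(\xi)\ud\xi.
$$
For $|\xi|\le\pi$ we also have
$|\xi|^{2h+1}\le C\sum_{k\ge1}k^{-2h-2}|e^{\ii k\xi}-1|^2$, as the terms with
$k\le\pi/|\xi|$ show. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align}
e^\top\Sigma^{-1}e=\sup_{x\ne0}\frac{(x^\top e)^2}{x^\top\Sigma x}
&\le Cn^{2h}\int_{-\pi}^\pi|\widehat e(\xi)|^2|\xi|^{2h+1}\ud\xi\nonumber\\
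&\le Cn^{2h}\sum_{k\ge1}k^{-2h-2}\sum_{j\in\mathbb Z}(e_{j+k}-e_j)^2.\label{sob}
\end{align}

The integrand of $\partial_x\mathcal B(t,x)$ in the representation (\ref{mBm}) is
$$
(e^{\ii t\xi}-1)|\xi|^{-h-1/2}(n/|\xi|)^x\log(n/|\xi|).
$$
Rescaling $\xi$ shows that, for $0\le x\le\eta$ and $1\le k\le n$,
$$
\|\partial_x\mathcal B(t+k/n,x)-\partial_x\mathcal B(t,x)\|_2\le C(k/n)^h(1+\log k).
$$
In particular, $\|\partial_x\mathcal B(j/n,x)\|_2\le C\log n$. Since
$e_j=\int_0^{u(j/n)}\partial_x\mathcal B(j/n,x)\ud x$ and $|u'|\le C\eta/v$, it
follows that
$$
\|e_{j+k}-e_j\|_2\le
\begin{cases}
C\eta\big[(k/n)^h(1+\log k)+k(nv)^{-1}\log n\big]&\mbox{if }k\le nv,\\
C\eta\log n&\mbox{if }k>nv.
\end{cases}
$$
For each $k$, at most $Cnv$ of these differences are nonzero. By (\ref{sob}),
$$
\|T\|_{HS}^2\le C\eta^2nv\Big[\sum_{k\ge1}\frac{(1+\log k)^2}{k^2}
+\frac{n^{2h}\log^2n}{(nv)^{1+2h}}\Big].
$$
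The last fraction is at most $\log^2n/(nv^2)$, which tends to $0$. So
$\|T\|_{HS}^2\le Cc_0^2$ by (\ref{small}), and (\ref{DT}) gives $\mathcal D\le1/2$
when $c_0$ is small. \hfill$\square$

\begin{remark}\rm
If $\beta>2$, statement (1) also holds for $d=1$ and $\sigma=W$, with $1/5$ in
place of $1/4$. Take $\Phi=s+y$ in the first model and
$\Phi=s+y+(n^{u(t)}-1)\chi(y)$ in the second, where $\chi$ is smooth, compactly
supported, and the identity on a large interval. These functions are admissible
because $\eta v^{-2}\log n\to0$. The observations agree with those above with
probability as close to $1$ as we wish.
\end{remark}

\subsection{Proof of statement (2)}
Let $\eta=c_0n^{-1/4}$. For $j=1,2$, take $H\equiv1/2+j\eta$ and
$\sigma=(\sqrt j\,W,\varsigma_j)$, where the constant $\varsigma_j>0$ satisfies
$\varsigma_j^2\omega(1+2j\eta)n^{-2j\eta}=2/j$. It is bounded above and below, so
both models belong to the class. The increments are stationary, and $n$ times
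their covariance at lag $k$ is $j\mathbf 1_{k=0}+(2/j)\rho_k(j\eta)$, where
$$
\rho_k(x)=\tfrac12\big(|k+1|^{1+2x}-2|k|^{1+2x}+|k-1|^{1+2x}\big).
$$
At lag $0$ this equals $3$ in both models. For $k\ge1$ we have $\rho_k(0)=0$, and
$|\rho_k''|\le Ck^{-3/4}$ on $[0,1/10]$. Hence
$|2\rho_k(\eta)-\rho_k(2\eta)|\le C\eta^2k^{-3/4}$. Both covariance matrices
dominate $n^{-1}I$, so $\mathcal D^2\le Cn\eta^4=Cc_0^4$. This proves the bound
when $c_0$ is small. The last assertion follows because
$r_n(H(t_0))\le Cn^{-\beta/(2\beta+1)}=o(n^{-1/4})$ in these two models.
\hfill$\square$

\section{Appendix}\label{sec:app}

We prove Proposition \ref{prop}. The model is $L$-bounded, and all indices $i,j$
lie in $J=\{i:|i/n-t_0|\le2v_0\}$. Sums without a stated range are over
$\nu_n(v)$. We write $C_p$ for a constant bounded by $Cp^C$. The constants in
Gaussian moment bounds, in hypercontractivity \cite[Chapter 5]{Jan} and in the
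Burkholder--Davis--Gundy inequalities are all of this kind.

Let $\mathcal G_i$ be the $\sigma$-field generated by $\mathcal F_{i/n}$ and the
whole field $B$. By independence, $(M_i)$ is a $(\mathcal G_i)$-martingale. We put
$a_i=\nabla_s\Phi(i/n,\sigma_i,X_i)$.

\subsection{Two Gaussian lemmas}
As in \cite{BFG}, we freeze the Hurst parameter. Define
$$
Y_{i,k}=n^{H_i}\Big(B\big(\tfrac{i+k}n,H_i\big)-B\big(\tfrac in,H_i\big)\Big),
\qquad Y_i=(Y_{i,k})_{0\le k\le16}.
$$
The vector $Y_i$ has the law of $(B(k,H_i))_{0\le k\le16}$. By a \emph{level at
$i$} we mean a variable $\xi_i=X_i+sn^{-H_i}Y_{i,k}$, with deterministic
$s\in[0,1]$ and $0\le k\le16$.

\begin{lemma}\label{lem:gauss}
The following bounds hold.
\begin{description}
\item[(1)] $\|X_{i+k}-X_i-n^{-H_i}Y_{i,k}\|_2\le C/n$, and
$\|X_i-X_j\|_2\le C(|i-j|/n)^{h_0}$.
\item[(2)] $|\Cov(Y_{i,k},Y_{j,l})|\le C(1+|i-j|)^{2h_0-2}$. For second differences
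of the coordinates of $Y_i$ and $Y_j$, the exponent improves to $2h_0-4$.
\item[(3)] Let $h_0\le1/2$. Then $\|\E[Y_i\mid X_j]\|_2\le Cn^{-h_0}$. Moreover,
there is a constant $m_0$ such that, for all levels $\xi_i,\xi_j$ with
$|i-j|\ge m_0$ and all $i'\in J$,
$$
\|\E[Y_{i'}\mid\xi_i,\xi_j]\|_2\le C|i-j|^{-h_0}.
$$
\end{description}
\end{lemma}

\begin{proof}
(1) follows from (\ref{cov}), the bound $\|\partial_hB(t,h)\|_2\le C$ and the
Lipschitz continuity of $H$.

(2) Put $\gamma=H_i+H_j$. If the coefficients $(x_k)$ and $(x_l')$ each sum to
zero, then (\ref{cov}) gives
$$
\Cov\Big(\sum_kx_kY_{i,k},\sum_lx_l'Y_{j,l}\Big)
=-\tfrac12\omega(\gamma)\sum_{k,l}x_kx_l'|i-j+k-l|^\gamma.
$$
Expand around $i-j$. The terms of order less than $2$ cancel, and for second
differences so do the terms of order less than $4$.

(3) For $t\in[0,1]$, formula (\ref{cov}) gives
$$
|\Cov(Y_{i,k},B(t,H_j))|\le Cn^{H_i}n^{-\min\{\gamma,1\}}\le Cn^{-h_0}.
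$$
A level at $j$ is a convex combination of two variables $B(t,H_j)$. Hence
\begin{equation}\label{covlevel}
|\Cov(Y_{i,k},\xi_j)|\le Cn^{-h_0}\qquad\mbox{for all }i,j\in J.
\end{equation}
Since $\|X_j\|_2\ge c$, the first claim follows.

For the second we use the Fourier argument for local nondeterminism \cite{Pitt}.
Let $t=i/n$, $t'=j/n$ and $r=|t-t'|\le4v_0$. Let $\varphi$ be smooth and supported
in $(-1,1)$, with $\varphi(0)=1$. The function
$\varphi_r=\varphi((\cdot-t)/r)$ vanishes at $t'$ and at $0$. For real $x,x'$,
Fourier inversion and the Cauchy--Schwarz inequality give
\begin{align*}
|x|&=\frac1{2\pi}\Big|\int\widehat{\varphi_r}(\xi)
\big[x(e^{\ii t\xi}-1)+x'(e^{\ii t'\xi}-1)\big]\ud\xi\Big|\\
&\le Cr^{-H_i}\|xB(t,H_i)+x'B(t',H_i)\|_2.
\end{align*}
The same bound holds for $|x'|$. The levels $\xi_i$ and $\xi_j$ are within
$C(n^{-h_0}+r)$ of $B(t,H_i)$ and $B(t',H_i)$ in $L^2$, and
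$n^{-h_0}+r\le r^{h_0}(m_0^{-h_0}+2v_0^{1/2})$. So, for $m_0$ large, the
eigenvalues of the covariance matrix of $(\xi_i,\xi_j)$ are at least $cr^{2h_0}$.
With (\ref{covlevel}), this gives
$\|\E[Y_{i'}\mid\xi_i,\xi_j]\|_2\le Cn^{-h_0}r^{-h_0}=C|i-j|^{-h_0}$.
\end{proof}

The next lemma requires no regularity of the weights, which is what lets us work
with $\Phi\in C^2$. The threshold $1/4$ that it produces is familiar from weighted
quadratic variations of fBm \cite{NNT}.

\begin{lemma}\label{lem:wick}
Let $h_0\le1/2$. For each $i$, let $\xi_i$ be a level at $i$ and let $g_i$ be a
Borel function with $|g_i|\le1$. Fix $0\le k,l\le16$, and put
$F_i=g_i(\xi_i)f_i$.
\begin{description}
\item[(1)] If $f_i=Y_{i,k}Y_{i,l}-\E Y_{i,k}Y_{i,l}$, then
$|\E F_iF_j|\le C(1+|i-j|)^{-4h_0}$.
\item[(2)] If $f_i=Y_{i,k}^2Y_{i,l}$, then $|\E F_iF_j|\le C(1+|i-j|)^{-2h_0}$.
\end{description}
\end{lemma}

\begin{proof}
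We may assume that $|i-j|\ge m_0$. Put $\rho=|i-j|^{-h_0}$ and condition on
$(\xi_i,\xi_j)$. It suffices to bound the $L^1$ norm of the conditional mean of
$f_if_j$.

By Lemma \ref{lem:gauss}(3), the conditional means of $Y_i$ and $Y_j$ are Gaussian
with norm $O(\rho)$. The conditional covariance matrix of $(Y_i,Y_j)$ is
deterministic, and differs from the unconditional one by $O(\rho^2)$. Since
$2h_0-2\le-2h_0$, Lemma \ref{lem:gauss}(2) shows that the conditional
cross-covariances between $Y_i$ and $Y_j$ are $O(\rho^2)$.

In case (1), the conditional means of $f_i$ and $f_j$ are $O(\rho^2)$ in $L^2$. By
Wick's formula, each term of their conditional covariance is a product of two
cross-covariances, or of one cross-covariance and two conditional means. The total
is $O(\rho^4)$ in $L^1$.

In case (2), each of $f_i$ and $f_j$ has an odd number of factors. So each term of
Wick's formula contains a cross-covariance, or else one conditional mean from each
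side. The total is $O(\rho^2)$ in $L^1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}(1)}\label{sec:p1}
Write $Q_i^{(m)}=q(z_i)$, where $z_i=(Z_{i+k}-Z_i)_{0\le k\le16}$ and $q$ is a
fixed quadratic form. We denote the associated symmetric bilinear form by
$q(\cdot,\cdot)$. By Taylor's formula and Lemma \ref{lem:gauss}(1), and since
$1/n\le\delta^2$,
\begin{equation}\label{taylor}
z_i=x_i+y_i+R_i,\qquad\|R_i\|_p\le C_p\delta^2,
\end{equation}
where $x_{i,k}=a_i\cdot(M_{i+k}-M_i)$ and $y_i=b_in^{-H_i}Y_i$. Note that
$\|x_i\|_p\le C_pn^{-1/2}$ and $\|y_i\|_p\le C_p\delta$. Since
$\E q(Y_i)=m^{2H_i}G(H_i)$, we have
$Q_i^{(m)}-m^{2H_i}\lambda_i=\mathrm I_i+\mathrm{II}_i+\mathrm{III}_i$, where
\begin{align*}
\mathrm I_i&=b_i^2n^{-2H_i}\big(q(Y_i)-\E q(Y_i)\big),\\
\mathrm{II}_i&=q(x_i)+2q(x_i,y_i),\\
\mathrm{III}_i&=2q(x_i+y_i,R_i)+q(R_i).
\end{align*}
The third term satisfies $\|\mathrm{III}_i\|_p\le C_p\delta^3\le
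C_p\delta^2n^{-\alpha}$.

For the second, $q(x_i)$ is a linear combination of products of martingale
increments over non-overlapping intervals, and $q(x_i,y_i)$ is linear in the
increments of $M$. In both, the coefficients are $\mathcal G_i$-measurable. Thus
$\E[\mathrm{II}_i\mid\mathcal G_i]=0$. Moreover, $\mathrm{II}_i$ is
$\mathcal G_{i+16}$-measurable. Burkholder's inequality on each residue class
modulo $16$ gives
\begin{equation}\label{II}
\Big\|\sum w_i\mathrm{II}_i\Big\|_p\le C_p\delta^2N^{1/2}.
\end{equation}

For the first term we use the dyadic argument of Young integration \cite{You}.
Write $w_i\mathrm I_i=n^{-2h_0}g_if_i$ with $g_i=b_i^2$. Each $f_i$ is a centered
quadratic form in second differences of $Y_i$, with bounded deterministic
coefficients. By Lemma \ref{lem:gauss}(2), the covariances of the $f_i$ are
summable. Hypercontractivity then gives
$\|\sum_{i\in I}f_i\|_p\le C_p(\#I)^{1/2}$ for every interval $I$. By Lemma
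\ref{lem:gauss}(1), we also have $\|g_i-g_j\|_p\le C_p(|i-j|/n)^\alpha$.

Cut $\nu_n(v)$, from the left, into consecutive blocks of length $2^r$; the last
block may be shorter. Let $g_i^{(r)}$ be the value of $g$ at the first index of the
block containing $i$. With $r_1=\lceil\log_2N\rceil$,
$$
\sum_ig_if_i=\sum_ig_i^{(r_1)}f_i
+\sum_{0\le r<r_1}\sum_i\big(g_i^{(r)}-g_i^{(r+1)}\big)f_i.
$$
The first sum has $L^p$ norm at most $C_pN^{1/2}$, since $g_i^{(r_1)}$ is bounded
and does not depend on $i$. For each $r$, the difference $g^{(r)}-g^{(r+1)}$ is
constant on each of at most $2N2^{-r}$ blocks. By H\"older's inequality, scale $r$
contributes at most
$$
C_pN2^{-r}(2^r/n)^\alpha2^{r/2}\le C_pNn^{-\alpha}.
$$
There are $O(\log n)$ scales, and $n^{-2h_0}\le\delta^2$. The claim follows.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop}(2)}\label{sec:p2}
Since $v\le v_0$, we have $n^{-1/2}\log n\le CN^{-1/2}$. So part (1) covers
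$h_0\ge1/2$. Let $1/4+\varepsilon\le h_0<1/2$. Then $\delta=n^{-h_0}$,
$\delta^2\le n^{-1/2}$, and
\begin{equation}\label{summable}
\sum_{i,j}(1+|i-j|)^{-4h_0}\le C_\varepsilon N.
\end{equation}
Given $\mathcal F_1$, the law of $B$ is unchanged and $b_i^2$ is a bounded function
of $X_i$. Lemma \ref{lem:wick}(1), applied conditionally, and (\ref{summable}) give
$\|\sum w_i\mathrm I_i\|_2\le C_\varepsilon\delta^2N^{1/2}$. The sum of the
$\mathrm{II}_i$ is bounded in (\ref{II}).

It remains to treat $\mathrm{III}_i$. Put $\xi_i^{k,s}=X_i+sn^{-H_i}Y_{i,k}$.
Expanding $\Phi$ around $(i/n,\sigma_i,\xi_i^{k,1})$, we get
$$
Z_{i+k}=\Phi(\tfrac in,\sigma_i,\xi_i^{k,1})
+\nabla_s\Phi(\tfrac in,\sigma_i,\xi_i^{k,1})\cdot(M_{i+k}-M_i)+O(1/n).
$$
Here and below, $O(\cdot)$ refers to the $L^p$ norm for any fixed $p$. The gradient
in this formula equals $a_i+O(\delta)$. Expanding the first term in its last
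argument, we obtain
$$
R_{i,k}=R_{i,k}^*+O(\delta n^{-1/2}),\qquad
R_{i,k}^*=n^{-2H_i}Y_{i,k}^2\int_0^1(1-s)\,
\partial_y^2\Phi(\tfrac in,\sigma_i,\xi_i^{k,s})\ud s.
$$
Therefore $\mathrm{III}_i=2q(y_i,R_i^*)+O(\delta^2n^{-1/2})$.

In $q(y_i,R_i^*)$, move the factor $b_i$ under the integral and replace it by
$\partial_y\Phi(i/n,\sigma_i,\xi_i^{k,s})$. This costs $O(\delta^4)$. So, up to an
error $O(\delta^2n^{-1/2})$, the term $\mathrm{III}_i$ is a fixed linear
combination of the integrals $\int_0^1(1-s)n^{-3H_i}F_i\ud s$, where
$$
F_i=(\partial_y\Phi\,\partial_y^2\Phi)(\tfrac in,\sigma_i,\xi_i^{k,s})\,
Y_{i,k}^2Y_{i,l}.
$$
Apply Lemma \ref{lem:wick}(2) conditionally on $\mathcal F_1$. Since
$\delta^2\le(1+|i-j|)^{-2h_0}$, the bound (\ref{summable}) gives, for each $s,k,l$,
$$
\Big\|\sum w_in^{-3H_i}F_i\Big\|_2^2
\le C\delta^6\sum_{i,j}(1+|i-j|)^{-2h_0}\le C_\varepsilon\delta^4N.
$$
Integrating in $s$ and using $n^{-1/2}\le N^{-1/2}$ completes the proof.
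\hfill$\square$

\subsection{Proof of Proposition \ref{prop}(3)}
Let $c_j=a_j/b_j$ if $|b_j|\ge1/(2L)$, and $c_j=0$ otherwise. This is a bounded
function of $(\sigma_j,X_j)$. For $k\in\{0,1\}$, put
$$
U_{i,k}=Y_{i,k+1}-Y_{i,k},\qquad
\zeta_{i,k}=n^{H_i}c_{i+k}\cdot(M_{i+k+1}-M_{i+k}),\qquad\epsilon=n^{h_0-1/2}.
$$
The variables $U_{i,0}$ and $U_{i,1}$ have variance $\omega(2H_i)$ and correlation
$2^{2H_i-1}-1\in(-1/2,0)$. Their covariance matrix thus has eigenvalues at least
$c$.

\medskip\noindent\textbf{Step 1: removing $\Phi$.}
Let $j=i+k$, $x=X_{j+1}-X_j$ and $z=n^{-H_i}\zeta_{i,k}$. By Lemma
\ref{lem:gauss}(1), moment bounds and a union bound, with probability tending to
$1$ we have, for all $i$ and $k$,
$$
|x|\le n^{-h_0/2},\qquad|M_{j+1}-M_j|\le n^{-0.45},\qquad
|x-n^{-H_i}U_{i,k}|\le n^{-0.9}.
$$
On the intersection of this event with $E_n$, Taylor's formula gives
$$
\Big|\frac{Z_{j+1}-Z_j}{b_j}-(x+z)\Big|\le C(x^2+n^{-0.9})
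\le C\big((x+z)^2+n^{-0.9}\big).
$$
Suppose that $|U_{i,k}+\zeta_{i,k}|>n^{-1/2}$. Since $h_0\le1/3$, the number $x+z$
has the sign of $U_{i,k}+\zeta_{i,k}$, and $cn^{-5/6}\le|x+z|=o(1)$. Hence
$(Z_{j+1}-Z_j)/b_j$ has this sign too. As $b_ib_{i+1}>0$ on $E_n$, we conclude that
$S_i$ equals
$$
S_i'=\sgn(U_{i,0}+\zeta_{i,0})\sgn(U_{i,1}+\zeta_{i,1}),
$$
unless $|U_{i,k}+\zeta_{i,k}|\le n^{-1/2}$ for some $k$.

Given $\mathcal F_1$ and $X_{i+k}$, the variable $\zeta_{i,k}$ is fixed, and
$U_{i,k}$ has a bounded density by Lemma \ref{lem:gauss}(3). So the exception has
probability at most $Cn^{-1/2}$ for each $i$. Therefore
$\mathbf 1_{E_n}N^{-1}\sum|S_i-S_i'|=\OP(n^{-1/2})$.

Put $e_{i,k}=\sgn(U_{i,k}+\zeta_{i,k})-\sgn U_{i,k}$. Then
\begin{equation}\label{signs}
S_i'=\sgn U_{i,0}\sgn U_{i,1}+e_{i,0}e_{i,1}+\sum_{k=0}^1e_{i,k}\sgn U_{i,1-k}.
\end{equation}

\noindent\textbf{Step 2: the first two terms.}
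The first term in (\ref{signs}) has mean $\Lambda(H_i)$. The correlation between
functions of two jointly Gaussian vectors is at most the largest correlation
between linear forms in these vectors \cite[Chapter 10]{Jan}. By Lemma
\ref{lem:gauss}(2), the covariances of the first terms are therefore bounded by
$C(1+|i-j|)^{2h_0-2}$, which is summable. Their centered weighted average is
$\OP(N^{-1/2})$.

Next, $e_{i,k}$ vanishes unless $|U_{i,k}|\le Cn^{h_0}|M_{i+k+1}-M_{i+k}|$. The
pair $(U_{i,0},U_{i,1})$ has a bounded density and is independent of $M$. Hence
$\E|e_{i,0}e_{i,1}|\le C\epsilon^2$.

\medskip\noindent\textbf{Step 3: the cross terms.}
Fix $k$, and let $T_i=e_{i,k}\sgn U_{i,1-k}$ and
$\overline T_i=\E[T_i\mid\mathcal G_{i+k}]$. The variables $T_i-\overline T_i$ are
bounded martingale differences, so their weighted average is $\OP(N^{-1/2})$.

Let $\pi_j$ be the conditional law of $M_{j+1}-M_j$ given $\mathcal F_{j/n}$. It
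has mean zero and second moment at most $C/n$. By independence,
$\overline T_i=\phi_i(U_{i,k})\sgn U_{i,1-k}$, where
$$
\phi_i(u)=\int\big[\sgn(u+n^{H_i}c_{i+k}\cdot y)-\sgn u\big]\pi_{i+k}(\mathrm dy).
$$
The random function $\phi_i$ is determined by $\mathcal F_1$ and $X_{i+k}$. For
real $z$,
$$
\int[\sgn(u+z)-\sgn u]\ud u=2z,\qquad\int|u|\,|\sgn(u+z)-\sgn u|\ud u=z^2.
$$
Consequently,
\begin{equation}\label{phi}
\int\phi_i(u)\ud u=0,\qquad\int|u\phi_i(u)|\ud u\le C\epsilon^2.
\end{equation}

Let $|i-j|\ge m_1$, where $m_1\ge m_0$ is a large constant. By Lemma
\ref{lem:gauss}(2) and (3), the conditional covariance matrix of
$(U_{i,0},U_{i,1},U_{j,0},U_{j,1})$ given $(X_{i+k},X_{j+k})$ is within
$C|i-j|^{-2h_0}$ of a block diagonal matrix with eigenvalues at least $c$. Its
eigenvalues are therefore at least $c/2$, and the same is true of its Schur
complements.

Now condition on $\mathcal F_1$, $X_{i+k}$, $X_{j+k}$, $U_{i,1-k}$ and
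$U_{j,1-k}$. The functions $\phi_i$ and $\phi_j$ become fixed, and
$(U_{i,k},U_{j,k})$ has a Gaussian density $f$ with
$|\partial_u\partial_{u'}f|\le C$, whatever its mean. By (\ref{phi}),
\begin{align*}
&\Big|\iint\phi_i(u)\phi_j(u')f(u,u')\ud u\ud u'\Big|\\
&\quad=\Big|\iint\phi_i(u)\phi_j(u')
\big[f(u,u')-f(u,0)-f(0,u')+f(0,0)\big]\ud u\ud u'\Big|\le C\epsilon^4.
\end{align*}
So $|\E\overline T_i\overline T_j|\le C\epsilon^4$ for $|i-j|\ge m_1$. Since
$|\overline T_i|\le2$, it follows that
$\|N^{-1}\sum w_i\overline T_i\|_2\le C(N^{-1/2}+\epsilon^2)$. Together with Steps
1 and 2, this proves the claim. \hfill$\square$

\subsection{The model without a factor}\label{sec:nofactor}
Let $d=0$, $\beta\ge2$, $Q_i^{(m)}=(D_i^{(m)})^2$ and $\delta=n^{-h_0}$, and keep
$\alpha=\min\{h_0,1/2\}$. Then $\E q(Y_i)=m^{2H_i}G(H_i)$ with
$G(h)=\omega(2h)(4-4^h)$. The lagged form of $q$ was used only to bound
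$\mathrm{II}_i$, which is now zero. So the proofs above apply unchanged when
$h_0\le1/2$.

Let $h_0>1/2$. By (\ref{mBm}), we have $\|\partial_h^2B(t,h)\|_2\le C$ and
$\|\partial_hB(t+k/n,h)-\partial_hB(t,h)\|_2\le Cn^{-h}\log n$ for $k\le16$. Since
$H'$ is Lipschitz, it follows that, in $L^2$,
$$
X_{i+k}-X_i=n^{-H_i}Y_{i,k}+\tfrac knH'(\tfrac in)\,\partial_hB(\tfrac in,H_i)
+O(n^{-1-h_0}\log n).
$$
The remainder is Gaussian, and it is $O(\delta^2)$ because $h_0\le1-1/L$. Taylor's
formula for $\Phi$ then gives (\ref{taylor}) with $x_i=0$, up to an added vector
that is linear in $k$. Second differences annihilate that vector. So the proof in
Section \ref{sec:p1} gives part (1) of Proposition \ref{prop}, and part (2) follows
from it as at the start of Section \ref{sec:p2}. \hfill$\square$

\end{document}
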